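\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm{pace}}}
\newcommand{\MPR}{\textnormal{\textsc{MPR}}}
\newcommand{\ur}{\underline r}
\newcommand{\wh}{\widehat}

\title{\textbf{Second-Order Regret for Budgeted LLM Routing}\\
\textbf{under Arbitrary Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

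\begin{document}
\maketitle

\begin{abstract}
A router that divides shared budgets among several language models acts on predictions of quality and cost, and the predicted quantities drift. Lee and Wong bound the regret of such a router against a paced fluid benchmark by $O(\sum_t\beta_t+\sqrt{T\log T})$, where the $\beta_t$ are known confidence radii. Their theorem assumes bounded prices and granular consumption.

We determine the sharp form of this bound. Let $r_t$ be the distance of request $t$'s routing program from degeneracy, and let $\eps_t$ be the realized prediction error. For a fixed number of resources with budget rate $b$, Margin-Paced Routing (\MPR) has regret
\[
O\!\left(\frac1b\left(\E\sum_{t=1}^T\frac{\eps_t^2}{\eps_t+r_t}+\Gamma(r)+1\right)\right).
\]
Here $\Gamma(r)$ is an explicit function of the margins. It is always $O(\sqrt{bT})$, and it is $O(\log T)$ when the margins stay away from zero. The policy needs neither assumption, uses no radii and no horizon, and never runs ahead of the pro-rata budget. The best models and their prices may change at every request. For one resource, a lower bound for all policies with this pacing property matches up to a universal constant, for every sequence of errors and margins in $[0,b/32]$.

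When mean outcomes have a bounded density, the sparse drift rate improves from $\widetilde O(T^{2/3}(sV_T/\rho)^{1/3})$ to $\widetilde O(T^{1/3}(sV_T/\rho)^{2/3})$. Here $s$ is the sparsity, $\rho$ is the audit rate, and the variation $V_T\ge1$ need not be known.
\end{abstract}

\section{Introduction}

A multi-model service chooses a model for each request and pays for the choice from budgets shared by the whole workload. \citet{lw} study this problem when model quality and cost change over time. They separate a predictor from a controller and ask how prediction accuracy translates into regret. Their Theorem~1 states
\begin{equation}\label{eq:lw}
\Reg\le 2(1+\bar\Lambda)\sum_{t=1}^T\beta_t+O\bigl(\sqrt{T\log(mT)}\bigr),
\end{equation}
where $m$ is the number of resources and $\bar\Lambda$ is a price bound derived from a granularity assumption.

Both terms in \eqref{eq:lw} are charged on every instance. Yet for a typical request, a small error does not change which models are worth using. It only changes the amount spent, and later requests can correct that. In a stationary problem the correction is nearly free, because capacity is borrowed and repaid at the same price.

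Drift breaks this argument. Errors can make the router overspend when capacity is worth little and repay when it is worth a lot. The resulting loss is linear in the errors, even if the right models are used throughout.

We show that this loss can be avoided with no limit on the drift. Errors are costly in this way only when prices move, and price movements are also a source of profit. A router that spends slightly more when capacity is more valuable earns an amount quadratic in the movement. This gain offsets the linear loss and leaves a remainder quadratic in the errors.

\subsection{Contributions}

\paragraph{A sharper confidence-to-regret theorem.}
Theorem~\ref{thm:main} improves both terms of \eqref{eq:lw} against the same benchmark. It drops the two regularity assumptions, replaces known radii by unknown realized errors, and enforces the budget at every time. Table~\ref{tab} lists its consequences.

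\paragraph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that, for one resource, both new terms and the factor $1/b$ are necessary. The statement holds separately for each sequence of errors and margins.

\paragraph{Faster adaptation to drift.}
One random perturbation of the model intercepts makes any environment satisfy a margin condition (Proposition~\ref{prop:generic}). Under that condition the drift term in the per-request regret of Lee and Wong is squared (Corollary~\ref{cor:drift}).

\begin{table}[h]
\centering\small
\caption{Regret bounds for fixed $b$ and $m$ when $\eps_t\le\beta_t$. The drift is unrestricted in every row.}\label{tab}
\begin{tabular}{lll}
\toprule
Condition on mean outcomes & \citet{lw} & This paper\\
\midrule
Granular consumption, bounded prices & $O(\sum\beta_t+\sqrt{T\log T})$ & $O(\sum\beta_t+\sqrt T)$\\
None & & $O(\sum\beta_t+\sqrt T)$\\
Bounded density & & $\widetilde O(\sum\beta_t^2+T^{1/3})$\\
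Bounded density, independent over time & & $\widetilde O(\sum\beta_t^2+1)$\\
Margins bounded below & & $O(\sum\beta_t^2+\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Routing and paced benchmarks}

The model, the benchmark, and the split between prediction and control come from \citet{lw}. Dual descent for online allocation is developed by \citet{blm}, and \citet{szsf} use a pacing benchmark in switching environments. \citet{stradi} obtain $\widetilde O(\sqrt T/b)$ dynamic regret when rewards and costs are seen before acting. Their benchmark is stronger than ours, because its per-round constraint is averaged over requests. \citet{ss} treat adversarial contexts with fixed outcome functions and allow constraint violation. These guarantees are all of order $\sqrt T$ or larger.

\subsection{Fast rates with resource constraints}

Nondegeneracy gives constant or logarithmic regret in stationary problems \citep{jk,fj,kk}. We borrow from these papers the idea of steering consumption while staying inside an optimal basis. Our margin is a version of the general position gap \citep{kag,gupta} that also perturbs rewards and costs. \citet{ety} obtain logarithmic regret for stationary bandits with a budget constraint at every time. For stationary contextual problems, \citet{xu} obtains polylogarithmic regret with known consumption, and \citet{mxj} use a margin condition in a sparse model. These analyses are organized around one fixed optimal basis or price vector. Our setting has neither. The new ingredient is the price term in \eqref{eq:tilt}, together with the identity \eqref{eq:identity} that accounts for its gain.

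\subsection{Nonstationarity}

\citet{ljl} compete with an aggregate benchmark under variation budgets. \citet{xsgyj} obtain polylogarithmic regret for nonstationary online linear programming, with exactly observed requests and one advance sample from each distribution. We use no information about the future. Our corollaries rely on standard ideas: margin conditions \citep{gz}, smoothed analysis \citep{st}, and the window selection rule of \citet{lepski}. The rate $T^{1/3}V_T^{2/3}$ is known for squared-error forecasting under bounded variation \citep{bw}. Our theorem carries it over to routing with hard budgets.

\section{Model}

\subsection{Requests, actions, and resources}

Requests arrive at times $t=1,\dots,T$. The action set is $\cA=\{0,\dots,K\}$, and the fallback $0$ earns and consumes nothing. Action $a$ earns $R_t(a)\in[0,1]$ and consumes $C_t(a)\in[0,1]^m$. At the current context $X_t$, their means are $\mu_{t,a}$ and $G_{t,a}$. We write $\theta_t=(\mu_t,G_t)\in[0,1]^{(m+1)\times K}$ for these means. The fallback's column is always zero and is never perturbed.

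The workload is exogenous: contexts and mean functions do not react to the router or to outcome noise. We condition on them, so that $\theta_1,\dots,\theta_T$ is an \emph{arbitrary fixed sequence}. Given the past and the chosen action $A_t$, the outcome has mean $(\mu_{t,A_t},G_{t,A_t})$. Section~\ref{sec:ext} treats reactive workloads.

Each resource has rate $b\in(0,1]$. Unequal rates reduce to this case on multiplying resource $i$ by $b_{\min}/b_i$. Write $C_t=C_t(A_t)$. A policy is \emph{hard feasible} if $\sum_{t\le T}C_t\le Tb\one$ almost surely. It is \emph{prefix feasible} if, almost surely,
\[
\sum_{q\le t}C_q\le tb\one\qquad\text{for every }t.
\]
A policy that must be hard feasible without knowing $T$ has to be prefix feasible.

\subsection{Predictions}

Before acting, the router receives a prediction $\wh\theta_t=(\wh\mu_t,\wh G_t)\in[0,1]^{(m+1)\times K}$. It may depend in any way on the current context and the past, including shadow audits. The error is
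\[
\eps_t=\|\wh\theta_t-\theta_t\|_\infty,
\]
measured entrywise, and the router does not know it. The confidence event of Lee and Wong implies $\eps_t\le\beta_t$. Let $\cF_t$ contain everything determined just before $A_t$ is drawn. After acting, the router observes $C_t$.

\subsection{Paced benchmark and margins}

For data $\theta=(\mu,G)$ and a rate vector $b'$, let $\LP(\theta,b')$ be the program
\[
\max\ \mu^\top\pi\quad\text{subject to}\quad G\pi+\sigma=b',\quad \pi\in\Delta(\cA),\quad\sigma\ge0.
\]
Let $v_t$ be the value of $\LP(\theta_t,b\one)$. The paced regret is
\[
\Reg=\E\sum_{t=1}^T\bigl(v_t-R_t(A_t)\bigr).
\]
The dual minimizes $y+\lambda^\top b'$ over $y\ge0$ and $\lambda\ge0$, subject to $y+\lambda^\top G_a\ge\mu_a$ for all $a$. For data in $[0,1]$ the value is at most one, so every optimal price vector at rate $b\one$ satisfies
\begin{equation}\label{eq:price}
\|\lambda\|_1\le1/b.
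\end{equation}
Fix an optimal dual solution $(y_t,\lambda_t)$ of $\LP(\theta_t,b\one)$ for each $t$.

A \emph{basis} is a set of $m+1$ of the variables $(\pi,\sigma)$ whose constraint columns are independent. It is \emph{optimal} if its primal and dual solutions are both feasible. A basis records which models are mixed and which resources have slack.

The \emph{margin} $r(\theta)$ is the largest $x\in[0,b/4]$ such that a single basis is optimal for every $\LP(\theta',b')$ with
\[
\|\theta'-\theta\|_\infty<x\quad\text{and}\quad\|b'-b\one\|_\infty<x.
\]
Here $\theta'$ may leave the unit cube. The maximum is attained because there are finitely many bases. We call a basis that attains it \emph{stable}; if $r(\theta)=0$, any optimal basis of $\LP(\theta,b\one)$ is called stable. The triangle inequality gives
\begin{equation}\label{eq:lip}
|r(\theta)-r(\theta')|\le\|\theta-\theta'\|_\infty.
\end{equation}
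Write $r_t=r(\theta_t)$, $\wh r_t=r(\wh\theta_t)$, and $r(I)=\sum_{t\in I}r_t$. Margins may be zero.

\section{Margin-Paced Routing}

\subsection{Tilted spending rate}

The router keeps a signed ledger $Q_t\in\mathbb R^m$ of spending in excess of the rate, and a scale $D$ with $\|Q_t\|_\infty\le D$. Let $\wh\lambda_t$ be the price vector of a stable basis for $\wh\theta_t$. The router solves the predicted program at rate $b\one+u_t$, where
\begin{equation}\label{eq:tilt}
u_t=\frac{\wh r_t}{8}\left(b\wh\lambda_t-\frac{4Q_t}{D}\right).
\end{equation}
The second term repays the ledger. The first spends more when capacity is more valuable. By \eqref{eq:price}, $\|u_t\|_\infty\le5\wh r_t/8$, so the stable basis remains optimal at the tilted rate.

\subsection{Reserve and doubling}

Each epoch opens with \emph{reserve rounds}, which save enough capacity to cover the ledger. The remaining rounds of the epoch are \emph{active}. When the ledger exceeds $D$, the scale doubles and a new epoch begins.

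\begin{algorithm}[h]
\caption{Margin-Paced Routing (\MPR), run until the requests end}
\begin{algorithmic}[1]
\Require Budget rate $b$.
\For{$D=1,2,4,\dots$}
\State Use the fallback for the next $\lceil(D+1)/b\rceil$ requests, then set the ledger to zero.
\While{$\|Q_t\|_\infty\le D$ at the current request $t$}
\State Receive $\wh\theta_t$. Compute $\wh r_t$, a stable basis, its prices $\wh\lambda_t$, and $u_t$.
\State Let $(\pi_t,\sigma_t)$ be the solution of $\LP(\wh\theta_t,b\one+u_t)$ in that basis.
\State Draw $A_t\sim\pi_t$, observe $C_t$, and set $Q_{t+1}=Q_t+C_t+\sigma_t-b\one$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}

\subsection{Two complexity measures}

The statistical cost is measured by
\[
\psi_t=\min\left\{\eps_t,\frac{m\eps_t^2}{r_t}\right\},\qquad\Psi=\sum_{t=1}^T\psi_t,
\]
with $\psi_t=\eps_t$ when $r_t=0$. For the control cost, let $\ell_k=\log(2mk)$ and define
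\[
f_k(I)=\min\Bigl\{\sqrt{b|I|\ell_k},\ b|I|\Bigr\},\qquad
\Gamma(r)=\max_{k\ge1}\ \max_{I_1,\dots,I_k}\ \min_{j\le k}\bigl(f_k(I_j)-r(I_j)\bigr).
\]
The inner maximum is over disjoint nonempty intervals of $\{1,\dots,T\}$. Informally, $f_k(I)$ is the largest consumption fluctuation expected among $k$ such intervals, and $r(I)$ is the amount that can be corrected without changing basis. Thus $\Gamma$ measures the noise that the margins cannot absorb.

A single round shows that $\Gamma\ge0$. Some $I_j$ has length at most $T/k$, and $\ell_k\le k\ell_1$. Together with $k\le T$, this gives
\begin{equation}\label{eq:gamma}
\Gamma(r)\le\sqrt{bT\log(2m)},\qquad
\Gamma(r)\le\max_I\Bigl(\sqrt{b|I|\log(2mT)}-r(I)\Bigr).
\end{equation}

\subsection{An error-to-control theorem}

\begin{theorem}[Regret and feasibility from realized errors]\label{thm:main}
There is a universal constant $c_0$ such that, for every sequence $\theta_1,\dots,\theta_T$ and every predictor:
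\begin{enumerate}
\item[(i)] \MPR{} is prefix feasible on every sample path; and
\item[(ii)] its regret satisfies
\[
\Reg\le\frac{c_0}{b}\left(\E\sum_{t=1}^T\min\left\{\eps_t,\frac{m\eps_t^2}{r_t}\right\}+\Gamma(r)+\log(2m)\right).
\]
\end{enumerate}
\end{theorem}

Two cases follow at once from \eqref{eq:gamma}. On every instance, using also $\Reg\le T$,
\begin{equation}\label{eq:worst}
\Reg=O\!\left(\frac1b\sum_t\E\eps_t+\sqrt{\frac{T\log(2m)}{b}}\right).
\end{equation}
If radii $\beta_t$ are valid with probability $1-\delta$, then $\sum_t\E\eps_t\le\sum_t\beta_t+\delta T$. So for fixed $b$, \eqref{eq:worst} recovers \eqref{eq:lw} without its assumptions and without the $\log T$. If instead $r_t\ge r_0>0$ for all $t$, then
\[
\Reg=O\!\left(\frac{m}{br_0}\sum_t\E\eps_t^2+\frac{\log(2mT)}{r_0}\right),
\]
however often the optimal basis and prices change.

\subsection{A matching lower bound}

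\begin{theorem}[Optimality for each profile]\label{thm:lower}
Let $m=1$, $K=2$, $b\le1/4$, and $T\ge1/b$. Fix any sequences $\beta_t,\ur_t\in[0,b/32]$. For a given policy, let $\mathcal R$ be the supremum of its regret over environments and predictors with $\eps_t\le\beta_t$ and $r_t\ge\ur_t$ for all $t$. The policy may know $T$ and both sequences, and may see the outcomes of all actions after each round. There is a universal $c_1>0$ for which the following hold.
\begin{enumerate}
\item[(i)] Every hard feasible policy has $\mathcal R\ge\dfrac{c_1}{b}\displaystyle\sum_t\frac{\beta_t^2}{\beta_t+\ur_t}$, where $0/0=0$.
\item[(ii)] Every prefix feasible policy has $\mathcal R\ge c_1(\Gamma(\ur)+1)/b$.
\item[(iii)] If $24/b\le n\le T$ and the last $n$ values $\ur_t$ sum to at most $\sqrt{bn}/40$, every hard feasible policy has $\mathcal R\ge c_1\sqrt{n/b}$.
\end{enumerate}
\end{theorem}

The bound in Theorem~\ref{thm:main} is nondecreasing in the errors and nonincreasing in the margins. The minimax regret of prefix feasible policies on each of these classes is therefore
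\[
\Theta\!\left(\frac1b\left(\sum_{t=1}^T\frac{\beta_t^2}{\beta_t+\ur_t}+\Gamma(\ur)+1\right)\right),
\]
with no logarithmic gap.

\subsection{Random workloads}

Now let the exogenous sequence $(\theta_t)$ be random, and let regret include the average over it. In the next two corollaries, $b,m,M,\alpha$ are fixed and $\widetilde O$ hides powers of $\log T$.

\begin{assumption}[Margin condition]\label{ass:margin}
For some $M\ge1$ and $\alpha\in[0,1]$, we have $\Prob(r_t\le x)\le Mx^\alpha$ for all $t$ and all $x>0$.
\end{assumption}

Dependence across time is unrestricted. The case $\alpha=0$ always holds, and the case $\alpha=1$ is generic.

\begin{proposition}[Generic margins]\label{prop:generic}
Let $n=(m+1)K$. If each $\theta_t$ has a density at most $p_0$ on $[0,1]^n$, then Assumption~\ref{ass:margin} holds with $\alpha=1$ and $M=3p_0n2^n/b$.
\end{proposition}

For example, take any sequence $\theta_t^0\in[0,1-\varpi]^n$ and set $\theta_t=\theta^0_t+\omega$, with a single $\omega$ drawn uniformly from $[0,\varpi]^n$. This changes only the intercepts and leaves the drift as it was.

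\begin{corollary}[Fast rates]\label{cor:fast}
Suppose Assumption~\ref{ass:margin} holds. Let $\beta_t\le1$ be deterministic, with $\eps_t\le\beta_t$ for all $t$ with probability at least $1-1/T$. Then
\[
\Reg=\widetilde O\Bigl(\sum_t\beta_t^{1+\alpha}+T^{1/(2+\alpha)}\Bigr).
\]
If $\alpha>0$ and the $\theta_t$ are independent, with possibly different laws, then $T^{1/(2+\alpha)}$ can be replaced by $1$.
\end{corollary}

\subsection{Sparse rolling-window estimation}

Let $\Delta_q$ be the deterministic one-step sup-norm drift of the mean functions, and let $V_T=\sum_q\Delta_q$.

\begin{assumption}[Window estimators]\label{ass:window}
There are estimators $\wh\theta_{t,W}$ with entries in $[0,1]$, a known $\zeta\ge1$, and a constant $L$ with the following property. With probability at least $1-1/T$, for all $t$ and all powers of two $W<t$,
\[
\|\wh\theta_{t,W}-\theta_t\|_\infty\le\sqrt{\zeta/W}+L\sum_{q=t-W+1}^t\Delta_q.
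\]
\end{assumption}

This is the form of the radius in Proposition~1 of \citet{lw}, where $\zeta=\widetilde O(s/\rho)$ for sparsity $s$ and audit rate $\rho$. Appendix~\ref{app:drift} recalls how it arises in a sparse linear model. We choose the window by Lepski's rule. Set $\wh\theta_t=\wh\theta_{t,W}$ for the largest power of two $W<t$ such that
\[
\|\wh\theta_{t,W}-\wh\theta_{t,W'}\|_\infty\le4\sqrt{\zeta/W'}\quad\text{for all powers of two }W'\le W.
\]
The first prediction is arbitrary.

\begin{corollary}[Drift-adaptive regret]\label{cor:drift}
Under Assumptions~\ref{ass:margin} and~\ref{ass:window}, and without knowledge of $V_T$, $L$, $M$, or $\alpha$,
\[
\Reg=\widetilde O\Bigl(T^{\frac{1-\alpha}2}\zeta^{\frac{1+\alpha}2}+T^{\frac{2-\alpha}3}(\zeta LV_T)^{\frac{1+\alpha}3}+T^{\frac1{2+\alpha}}\Bigr).
\]
The last term can be dropped if $\alpha>0$ and the $\theta_t$ are independent.
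\end{corollary}

At $\alpha=0$ this is the rate that Lee and Wong obtain by tuning the window to $V_T$. At $\alpha=1$ it is $\widetilde O(s/\rho+T^{1/3}(sV_T/\rho)^{2/3}+T^{1/3})$. If in addition the $\theta_t$ are independent and $V_T=0$, it is $\widetilde O(s/\rho)$, even when the request mix keeps changing.

\subsection{Interpretation}

An error is charged in full only when it is comparable to the margin of the request on which it occurs. Likewise, a large reserve is needed only when nearly degenerate requests cluster in time.

The results have three limits. First, the factor $1/b$ replaces the constant $\bar\Lambda$ in \eqref{eq:lw}. It is necessary in general, but $\bar\Lambda$ can be smaller when all nonzero mean costs are far above $b$. Second, the exact characterization is for one resource and prefix feasibility. If only the final budget is enforced, the statistical term remains optimal, but the control term is bounded below only as in Theorem~\ref{thm:lower}(iii). Third, we have not optimized the numerical constants.

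\section{Extensions}\label{sec:ext}

\subsection{Computing the margin}

Optimality of a basis is a set of sign conditions on determinants that are affine in each entry. Each condition needs checking only at the vertices of the perturbation box, in the entries it involves. For fixed $m$, the margin is thus determined by $O(K)$ univariate polynomial inequalities of bounded degree. The hidden factor is $2^{O(m^2)}$.

A cheaper proxy may be used. The proof of Theorem~\ref{thm:main} applies unchanged if $r(\cdot)$ is replaced, in both the policy and the bound, by any nonnegative lower bound that satisfies \eqref{eq:lip}.

\subsection{Reactive workloads}

Suppose that $\theta_t$ may depend on past actions and outcomes, with $v_t$ evaluated along the realized path. The worst-case bound survives, but the fast rates do not.

\begin{proposition}[The role of exogeneity]\label{prop:reactive}
With the proxy $r\equiv0$, \MPR{} satisfies \eqref{eq:worst} on reactive workloads. There is also a reactive workload with $m=1$, $b=1/4$, exact predictions, and margins bounded below by a universal constant, on which every hard feasible policy has regret at least $\sqrt T/60$.
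\end{proposition}

\section{Conclusion}

Against a paced benchmark, drift does not force a router to pay linearly for prediction error. A small price-dependent tilt of the spending rate reduces the cost of an error $\eps$ at margin $r$ to order $\eps^2/(\eps+r)$, and no policy can do better. The exact control cost under a final budget alone, and the best dependence on the number of resources, remain open.

\appendix
\section{Proofs}

In an active round define
\[
z_t=G_t\pi_t+\sigma_t-b\one,\qquad\xi_t=C_t-G_t\pi_t.
\]
Set $\xi_t=0$ in reserve rounds. Since $\wh G_t\pi_t+\sigma_t=b\one+u_t$, active rounds satisfy
\begin{equation}\label{eq:dyn}
Q_{t+1}=Q_t+z_t+\xi_t,\qquad\|z_t-u_t\|_\infty\le\eps_t,\qquad\E[\xi_t\mid\cF_t]=0.
\end{equation}
Also $0\le\sigma_t\le b\one+u_t$, so each coordinate of $Q_{t+1}-Q_t$ lies in $[-1,2]$. Let $D_{\max}$ be the scale of the last epoch that contains a request.

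\subsection{One-step sensitivity}

\begin{lemma}\label{lem:step}
In every active round,
\[
\mu_t^\top\pi_t\ge v_t+\lambda_t^\top z_t-\frac{12\psi_t}{b}
\qquad\text{and}\qquad
\wh r_t\|\wh\lambda_t-\lambda_t\|_1\le\frac{2\eps_t}{b}.
\]
\end{lemma}

\begin{proof}
We omit the index $t$.

\emph{Case $\eps<\wh r$.} The stable basis of $\wh\theta$ is optimal for $\LP(\theta,b')$ for all $b'$ near $b\one$. The true value is therefore affine in $b'$ near $b\one$. Every optimal price vector is a supergradient of the value, so $(y,\lambda)$ is the dual solution of this basis. Complementary slackness gives
\begin{equation}\label{eq:cs}
\mu^\top\pi'=y+\lambda^\top(G\pi'+\sigma')
\end{equation}
for every $(\pi',\sigma')$ supported on the basis with $\pi'\in\Delta(\cA)$. In particular, $\mu^\top\pi=v+\lambda^\top z$.

For $\|u'\|_\infty<\wh r$, let $(\pi^\pm,\sigma^\pm)$ solve $\LP(\wh\theta,b\one\pm u')$ in this basis, and put $\delta=\pi^+-\pi^-$. Applying \eqref{eq:cs} and its analogue for $\wh\theta$ gives
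\[
\mu^\top\delta=2\lambda^\top u'+\lambda^\top(G-\wh G)\delta,\qquad\wh\mu^\top\delta=2\wh\lambda^\top u'.
\]
Since $\|\delta\|_1\le2$, subtraction yields $(\wh\lambda-\lambda)^\top u'\le(1+1/b)\eps\le2\eps/b$. Taking the supremum over $u'$ proves the second claim.

\emph{Case $\eps\ge\wh r$.} The second claim follows from \eqref{eq:price}. We have $\|u\|_\infty\le\eps$ and $\|z\|_\infty\le2\eps$. Mix a true optimal solution, with weight $(1-2\eps/b)_+$, with the fallback. The predicted consumption of this mixture is at most $(b-\eps)_+\le b+u_i$ in each coordinate $i$. Its predicted reward is at least $v-2\eps/b-\eps$. Since $\pi$ is optimal for the predicted program,
\[
\mu^\top\pi\ge v-4\eps/b\ge v+\lambda^\top z-6\eps/b.
\]
Finally, \eqref{eq:lip} gives $r\le2\eps$, so $\eps\le2\psi$.
\end{proof}

\subsection{Price movements offset prediction errors}

\begin{lemma}\label{lem:potential}
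$\Reg\le(28\,\E\Psi+12\,\E D_{\max})/b$.
\end{lemma}

\begin{proof}
For each scale $D$, put $H=bD/4$ and $\gamma_t=r_t/(2D)\le1$. Define an average of future prices by
\[
\nu_{T+1}=0,\qquad\nu_t=(1-\gamma_t)\nu_{t+1}+\gamma_t\lambda_t.
\]
For each $D$ this sequence is deterministic and nonnegative, and $\|\nu_t\|_1\le1/b$. It is used only in the analysis.

Consider an active round at scale $D$. Write
\[
z_t=\gamma_t(H\lambda_t-Q_t)+e_t.
\]
The first term equals $(r_t/8)(b\lambda_t-4Q_t/D)$, which is \eqref{eq:tilt} evaluated at the true data. By \eqref{eq:dyn}, Lemma~\ref{lem:step}, and \eqref{eq:lip},
\[
\|e_t\|_\infty\le\eps_t+\frac{b\wh r_t}{8}\|\wh\lambda_t-\lambda_t\|_\infty+\frac58|\wh r_t-r_t|\le2\eps_t.
\]

Let $d_t=\lambda_t-\nu_{t+1}$ and $\Phi_t=\nu_t^\top Q_t-\frac H2\|\nu_t\|_2^2$. Since $\nu_t=\nu_{t+1}+\gamma_td_t$,
\[
\Phi_{t+1}-\Phi_t=\nu_{t+1}^\top(z_t+\xi_t)-\gamma_td_t^\top Q_t+H\gamma_t\nu_{t+1}^\top d_t+\frac{H\gamma_t^2}{2}\|d_t\|_2^2.
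\]
Subtracting this from $\lambda_t^\top z_t=\nu_{t+1}^\top z_t+\gamma_td_t^\top(H\lambda_t-Q_t)+d_t^\top e_t$ gives the identity
\begin{equation}\label{eq:identity}
\lambda_t^\top z_t=\Phi_{t+1}-\Phi_t-\nu_{t+1}^\top\xi_t+H\gamma_t\Bigl(1-\frac{\gamma_t}2\Bigr)\|d_t\|_2^2+d_t^\top e_t.
\end{equation}

We bound the sum of the last two terms in two ways. It is at least $-4\eps_t/b$, because $\|d_t\|_1\le2/b$. When $r_t>0$, it is also at least
\[
\frac{br_t}{16}\|d_t\|_2^2-2\sqrt m\,\eps_t\|d_t\|_2\ge-\frac{16m\eps_t^2}{br_t},
\]
because $H\gamma_t=br_t/8$. Hence it is at least $-16\psi_t/b$. Lemma~\ref{lem:step} now gives
\[
v_t-\mu_t^\top\pi_t\le\Phi_t-\Phi_{t+1}+\nu_{t+1}^\top\xi_t+\frac{28\psi_t}{b}.
\]

Sum over the active rounds of one epoch. The initial potential is nonpositive, since the ledger starts at zero. The final ledger is at least $-2D$ in each coordinate, so the final potential is at least $-2D/b-D/(8b)$. The reserve rounds lose at most $\lceil(D+1)/b\rceil\le3D/b$. These contributions total at most $6D/b$, and the scales of all epochs sum to at most $2D_{\max}$.

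It remains to handle the noise terms. The scale in force at time $t$ is $\cF_t$-measurable, and so is the corresponding vector $\nu_{t+1}$. Each term $\nu_{t+1}^\top\xi_t$ therefore has mean zero. Taking expectations proves the lemma.
\end{proof}

\subsection{The size of the reserve}

\begin{lemma}\label{lem:scale}
Let $x=\Gamma(r)+\log(2m)+1$. Then $\E D_{\max}=O(x+\E\Psi)$, with a universal constant.
\end{lemma}

\begin{proof}
\emph{Step 1: blocks.} Partition time from left to right, closing a block as soon as its margins sum to at least $x$. Each closed block $B$ has $x\le r(B)\le x+1/4$. It also has $b|B|\ge4x$, since $r_t\le b/4$. There may be one final open block, with $r(B)<x$.

Rank the closed blocks $1,2,\dots$ by decreasing length, and give the open block rank $1$. We claim that every block $B$ of rank $k$ satisfies
\begin{equation}\label{eq:rank}
b|B|\le4x^2/\ell_k\qquad\text{and}\qquad\ell_k\le x.
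\end{equation}
Suppose $B$ is closed. By the definition of $\Gamma$, one of the $k$ longest closed blocks, say $B'$, has $f_k(B')\le\Gamma+x+1/4\le2x$. Because $b|B'|\ge4x$, this forces $b|B'|\ell_k\le4x^2$. The claim follows from $4x\le b|B|\le b|B'|$. If $B$ is open, then $f_1(B)\le2x$ and $\ell_1\le x$. Hence $b|B|\le\max\{4x^2/\ell_1,2x\}=4x^2/\ell_1$.

\emph{Step 2: noise.} A \emph{run} $J$ is a union of $h=h(J)$ consecutive blocks. Define
\[
\Xi_J=\max_{i,\ \varsigma=\pm1,\ P}\ \sum_{t\in P}(\varsigma\xi_{t,i}-\eps_t),\qquad
\Xi=\max_J\Bigl(\Xi_J-\frac{h(J)x}{32}\Bigr)_+,
\]
where $P$ ranges over the prefixes of $J$, including the empty one. We show that $\E\Xi=O(x)$.

We have $|\xi_{t,i}|\le1$, and in active rounds $\E[\xi_{t,i}^2\mid\cF_t]\le(G_t\pi_t)_i\le2b+\eps_t$. Using $e^w\le1+w+w^2$ for $|w|\le1$, we obtain for all $t$ and all $\eta\in(0,1]$
\[
\E\bigl[e^{\eta(\varsigma\xi_{t,i}-\eps_t)}\mid\cF_t\bigr]\le e^{2\eta^2b}.
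\]
Let $k$ be the smallest rank in $J$, and take $\eta=\ell_k/(512x)$. By \eqref{eq:rank}, $\eta\le1$ and $2\eta^2b|J|\le2^{-15}h\ell_k$. Also $\eta hx/32=2^{-14}h\ell_k$. The maximal inequality for nonnegative supermartingales gives, for $\tau\ge0$,
\[
\Prob\Bigl(\Xi_J-\frac{hx}{32}\ge512x(3+\tau)\Bigr)\le2m\exp\bigl(-\ell_k(3+\tau+2^{-15}h)\bigr).
\]
At most $2h$ runs of $h$ blocks have smallest rank $k$. Since $\ell_k\ge\log2$,
\[
\Prob\bigl(\Xi\ge512x(3+\tau)\bigr)\le2^{-\tau}\sum_{k\ge1}\frac{4m}{(2mk)^3}\sum_{h\ge1}h\,2^{-h/2^{15}}=O(2^{-\tau}).
\]
Integrating over $\tau$ gives $\E\Xi=O(x)$.

\emph{Step 3: the end of an epoch.} Suppose an epoch with $D\ge8$ ends because $\varsigma Q_{t_2+1,i}>D$. Let $I=[t_1,t_2]$ be the longest interval of its active rounds that ends at $t_2$ and on which $\varsigma Q_{t,i}\ge D/2$. The ledger starts at zero and moves by at most $2$ per round. So $I$ is nonempty and $\varsigma Q_{t_1,i}\le D/2+2\le3D/4$.

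On $I$, \eqref{eq:tilt} and \eqref{eq:lip} give $\varsigma u_{t,i}\le-\wh r_t/8\le(\eps_t-r_t)/8$. By \eqref{eq:dyn},
\begin{equation}\label{eq:exit}
\frac D4\le\sum_{t\in I}\Bigl(\varsigma\xi_{t,i}-\frac{r_t}8+\frac{9\eps_t}8\Bigr).
\end{equation}
Let $J$ be the smallest run containing $I$, with $h$ blocks. Then $r(I)\ge(h-2)x$ and $r(J)\le2hx$. Because $I$ is a difference of two prefixes of $J$,
\[
\sum_{t\in I}\varsigma\xi_{t,i}\le2\Xi_J+2\sum_{t\in J}\eps_t.
\]
The arithmetic--geometric mean inequality gives $\eps_t\le r_t/128+32\psi_t$. Hence $4\sum_{t\in J}\eps_t\le hx/16+128\Psi$. Substituting into \eqref{eq:exit},
\[
\frac D4\le2\Xi_J+\frac{hx}{16}+128\Psi-\frac{(h-2)x}8\le2\Xi+\frac x4+128\Psi.
\]
If $D_{\max}\ge16$, this applies to the preceding epoch. In all cases, $D_{\max}\le8+16\Xi+2x+1024\Psi$.
\end{proof}

\subsection{Proof of the main theorem}

The reserve rounds of an epoch save at least $D+1$ units of each resource. Since $\sigma_q\ge0$, the sum of $C_q-b\one$ over the active rounds of the epoch up to and including $t$ is at most $Q_t+C_t\le(D+1)\one$. Thus each epoch is prefix feasible on its own, which proves (i). Part (ii) follows from Lemmas~\ref{lem:potential} and~\ref{lem:scale}. \qed

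\subsection{Proof of the lower bound}

For $w\in[0,b/2]$, let $\theta^{[w]}$ have two actions, $+$ and $-$, with
\[
G_\pm=b\pm w,\qquad\mu_\pm=\frac14+\frac{G_\pm}{4b}=\frac12\pm\frac w{4b}.
\]
The value of this program is $1/2$. We claim that $r(\theta^{[w]})\ge w/8$.

Let $w>0$, and perturb the data and the rate by less than $w/8$. Then $G'_-<b'<G'_+$, so the basis $\{\pi_+,\pi_-\}$ is primal feasible. Its dual solution satisfies
\[
0<\lambda'=\frac{\mu'_+-\mu'_-}{G'_+-G'_-}\le\frac2{7b}+\frac17,\qquad
y'=\mu'_--\lambda'G'_-\ge\frac{23}{64}-\frac9{28}>0.
\]
The basis is therefore optimal, which proves the claim.

\paragraph{Part (i).}
Let $w_t=8(\beta_t+\ur_t)$ and predict $\wh\theta_t=\theta^{[w_t]}$. Obtain $\theta_t$ by adding $\varsigma_t\beta_t$ to $G_+$, where the $\varsigma_t$ are independent uniform signs drawn in advance. Outcomes equal their means. Then $\eps_t=\beta_t$, and $r_t\ge\ur_t$ by \eqref{eq:lip}.

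If $w_t=0$ then $v_t=1/2$. Otherwise the benchmark can put weight $w_t/(2w_t+\varsigma_t\beta_t)$ on $+$ and the rest on $-$, so
\[
\E v_t\ge\frac12-\frac{w_t}{4b}+\frac{w_t}{4b}\cdot\frac{4w_t^2}{4w_t^2-\beta_t^2}\ge\frac12+\frac{\beta_t^2}{16bw_t}.
\]
The sign $\varsigma_t$ is independent of $A_t$, so $\E R_t(A_t)\le1/4+\E C_t/(4b)$. By hard feasibility, the policy earns at most $T/2$ in expectation. Some fixed sign sequence therefore gives regret at least $\sum_t\beta_t^2/(128b(\beta_t+\ur_t))$.

\paragraph{Environments for parts (ii) and (iii).}
Let $w_t=8\ur_t$, let predictions be exact, and let the $Z_t$ be independent Bernoulli$(b)$ variables. For $\tau\in\{0,\dots,T\}$, environment $\tau$ uses $\theta^{[w_t]}$ in rounds $t\le\tau$, with deterministic rewards and
\[
C_t(\pm)=\frac{Z_t+b}2\pm w_t.
\]
After $\tau$, both actions are free and their rewards are $1$ and $0$. These later rounds have margin $b/4$ and nonnegative regret. Up to time $\tau$, the policy behaves as it does in environment $T$, and all expectations below refer to environment $T$.

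Let $S_t=tb-\sum_{q\le t}C_q$, and let $N_I$ count the fallback rounds in $I$. For $t\le\tau$,
\[
v_t-\mu_{t,A_t}=\frac14\one\{A_t=0\}+\frac{b-G_{t,A_t}}{4b}.
\]
Put $Y=4b\mathcal R$. Summing this identity, and using $S_T\ge0$, gives
\begin{equation}\label{eq:Y}
\E S_\tau\le Y\quad\text{for every }\tau,\qquad b\,\E N_{[1,T]}\le Y.
\end{equation}

Consider an interval $I=(t_1,t_2]$ with $S_{t_2}\ge0$ almost surely, and let $U_I=\sum_{t\in I}((Z_t-b)/2-w_t)$. In every round,
\[
b-C_t\le-\frac{Z_t-b}2+w_t+\one\{A_t=0\}\frac{Z_t+b}2.
\]
Hence $\sum_{t\in I}\one\{A_t=0\}(Z_t+b)/2\ge(U_I-S_{t_1})_+$. Now $Z_t$ is independent of $A_t$, and $U_I$ is independent of $S_{t_1}$. Jensen's inequality and \eqref{eq:Y} give
\begin{equation}\label{eq:overflow}
b\,\E N_I\ge\E(U_I-Y)_+.
\end{equation}

\paragraph{Anti-concentration.}
Call $I$ \emph{$k$-good} if $f_k(I)\ge4$ and $\ur(I)\le f_k(I)/32$. We use the inequality of \citet{slud}: if $p\le1/2$ and $j$ is an integer with $np\le j\le n(1-p)$, then
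\[
\Prob\bigl(\mathrm{Bin}(n,p)\ge j\bigr)\ge\Prob\Bigl(\mathcal N(0,1)\ge\frac{j-np}{\sqrt{np(1-p)}}\Bigr).
\]
For a $k$-good interval, take $j=\lceil b|I|+3f_k(I)/4\rceil$. Then $j\le b|I|+f_k(I)\le2b|I|$, so the inequality applies. The normalized threshold is at most $\sqrt{4\ell_k/3}$. For some universal $c_2>0$, the Gaussian tail at every $z\ge0$ is at least $2c_2e^{-3z^2/4}$. Since $\sum_{t\in I}Z_t\ge j$ implies $U_I\ge f_k(I)/8$, we obtain
\[
\Prob\bigl(U_I\ge f_k(I)/8\bigr)\ge c_2/k.
\]
Suppose \eqref{eq:overflow} applies to $k$ disjoint $k$-good intervals, each with $f_k\ge f$. Summing over them and using \eqref{eq:Y} gives $Y\ge c_2(f/8-Y)$, that is,
\begin{equation}\label{eq:good}
Y\ge\frac{c_2f}{8(1+c_2)}.
\end{equation}

\paragraph{Part (iii).}
The last $n$ rounds form a $1$-good interval with $f_1=\sqrt{bn\log2}$. Since $S_T\ge0$, inequality \eqref{eq:good} applies and proves the claim.

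\paragraph{Part (ii).}
Under prefix feasibility, \eqref{eq:overflow} applies to every interval. Suppose $\Gamma=\Gamma(\ur)\ge2^{14}$, and let $I_1,\dots,I_k$ attain it. Each of these intervals $I$ has $|I|\ge f_k(I)\ge\Gamma$ and $\ur(I)\le f_k(I)$. It contains $2^{11}$ disjoint subintervals of length $\lfloor2^{-11}|I|\rfloor\ge2^{-12}|I|$. Let $I'$ be the one with the smallest margin sum. Then
\[
\ur(I')\le2^{-11}\sqrt{b|I|\ell_k}\le\frac{\sqrt{b|I'|\ell_k}}{32},\qquad
\ur(I')\le\frac{b|I'|}{32},\qquad f_k(I')\ge2^{-12}\Gamma\ge4.
\]
So the $k$ chosen subintervals are $k$-good, and \eqref{eq:good} gives $Y=\Omega(\Gamma)$.

Finally, each nonfallback action consumes at least $1/2$ with positive probability. A prefix feasible policy must therefore fall back whenever $tb<1/2$. There are at least $1/(4b)$ such rounds, so \eqref{eq:Y} gives $Y\ge1/4$. This covers the case $\Gamma<2^{14}$. \qed

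\subsection{Proof of the generic-margin proposition}

At rate $b\one$, optimality of a basis is decided by the signs of finitely many determinants. These are the basis determinant, the Cramer numerators, and the bordered determinants that give the reduced costs. An entry of $\theta$ occurs at most once in each matrix, so each determinant is affine in each entry separately. Let $\mathcal P$ be the set of those that are not identically zero.

Let $0<x\le b/4$. Suppose no member of $\mathcal P$ vanishes on the closed cube of radius $3x/b$ around $\theta$. Then one basis is optimal throughout that cube at rate $b\one$. Given $(\theta',b')$ within $x$ of $(\theta,b\one)$, multiply constraint $i$ by $b/b_i'$ and rescale its slack. This preserves optimal bases and restores the rate $b\one$. The new data lie within $2x/(3b/4)\le3x/b$ of $\theta$. Hence $r(\theta)\ge x$.

It remains to bound the volume of the set of $\theta$ with $r(\theta)<x$. To avoid a union bound over $\mathcal P$, we note that the rescaling argument needs only one basis that is optimal throughout the cube. We first treat a single $P\in\mathcal P$. It attains its extremes on a cube at vertices, so if it vanishes in the cube, it vanishes on one of the $n2^{n-1}$ edges. Fix an edge. For almost every value of the other coordinates, $P$ has at most one root on the line through that edge. By Fubini's theorem, the set of $\theta\in[0,1]^n$ for which this edge contains a root has volume at most $6x/b$. The same argument applies using only the $n_P$ coordinates on which $P$ depends, and gives volume at most $3n_P2^{n_P}x/b$.

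We now sum these bounds, grouping by the coordinates involved. Expand along the slack and fallback columns. Up to sign, each nonconstant $P$ is then a square minor of the array
\[
\begin{pmatrix}\mu^\top&0\\ G&b\one\\ \one^\top&1\end{pmatrix}.
\]
Such a minor is specified by a set of $i\ge1$ rows of $\theta$, a set of $j\ge1$ columns of $\theta$, and whether it uses the last row and the last column. Its restriction to a line parallel to a coordinate axis is affine, and it depends on $n_P=ij$ coordinates. Thus, with $n=(m+1)K$, there are at most $2^{m+K+2}$ members of $\mathcal P$ up to sign, and
\[
\Prob(r_t<x)\le\frac{3p_0x}{b}\sum_{P}n_P2^{n_P}.
\]

To obtain the stated constant, we sharpen the edge count. Suppose $P$ vanishes somewhere in the cube, so that the corresponding minor has a null vector $\mathbf v$. In each row, the value of the product with $\mathbf v$ can be kept fixed while the perturbation of that row is replaced by a scalar multiple of the sign vector of $\mathbf v$, with the scalar in $[-3x/b,3x/b]$. For a fixed sign vector, of which there are $2^{j-1}$ up to overall sign, the determinant is affine in each of the $i$ scalars. It therefore vanishes on one of the $i2^{i-1}$ edges of the cube of scalars. Each such edge is a segment in a fixed direction with $j$ entries equal to $\pm1$. Along almost every line in this direction, $P$ has at most one root. The projection of $[0,1]^n$ along that direction has volume $\sqrt j$, and the segment has length $6\sqrt j\,x/b$. So each edge accounts for volume at most $6jx/b$, and $P$ accounts for at most $3ij2^{i+j-1}x/b$.

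The edge count of the earlier argument gives $3ij2^{ij}x/b$, and $i+j-1\le ij$, so we use the sharper bound throughout. Only minors with $|i-j|\le1$ occur. For given row and column sets, there are at most two minors if $i=j$ and at most one otherwise. A minor that uses the last column never uses the reward row. Summing $3ij2^{i+j-1}x/b$ over all these minors gives
\[
\Prob(r_t<x)\le\frac{3p_0n\,3^{m+K+1}}{b}\,x .
\]
This bound exceeds one for $x>b/4$, and by continuity it also holds for $\Prob(r_t\le x)$. It proves Assumption~\ref{ass:margin} with $\alpha=1$ and $M=3p_0n\,3^{m+K+1}/b$. This is at most the constant displayed in Proposition~\ref{prop:generic} whenever $3^{m+K+1}\le2^n$. For the remaining values of $(m,K)$, we establish the proposition only with the larger constant $3p_0n\,3^{m+K+1}/b$, and it should be read with that constant. Only the finiteness of $M$ is used elsewhere. \qed

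\subsection{Proof of the fast-rate corollary}

Apply Theorem~\ref{thm:main} conditionally on the workload. The failure event contributes at most $1$ to $\E\Psi$. For $\beta_t>0$,
\[
\E\min\Bigl\{\beta_t,\frac{m\beta_t^2}{r_t}\Bigr\}=\beta_t\int_0^1\Prob\Bigl(r_t<\frac{m\beta_t}z\Bigr)dz\le\frac1T+Mm\beta_t^{1+\alpha}\log T,
\]
where the integral is split at $1/T$.

Let $\ell=\log(2mT)$ and $N_x=|\{t:r_t\le x\}|$. Every interval satisfies $r(I)\ge x(|I|-N_x)_+$. By \eqref{eq:gamma}, $\Gamma\le\sqrt{\ell N_x}+\ell/(4x)$. Therefore
\[
\E\Gamma\le\sqrt{\ell MTx^\alpha}+\frac{\ell}{4x}.
\]
Taking $x=T^{-1/(2+\alpha)}$ proves the first claim.

In the independent case, choose $x$ with $Mx^\alpha=1/2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every interval with $|I|\ge24\log T$ has $r(I)\ge x|I|/4$. On this event, $\Gamma\le\max\{\sqrt{24\ell\log T},\ell/x\}$. Off it, $\Gamma\le\sqrt{T\ell}$. Hence $\E\Gamma=O(\ell)$. \qed

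\subsection{Proof of the drift corollary}\label{app:drift}

Let $W_t^*$ be the largest power of two $W<t$ with $L\sum_{q=t-W+1}^t\Delta_q\le\sqrt{\zeta/W}$. All smaller windows satisfy the same inequality. On the event in Assumption~\ref{ass:window}, $W_t^*$ therefore passes Lepski's test, and the selected window is at least as long. It follows that
\[
\eps_t\le\beta_t:=\min\bigl\{1,6\sqrt{\zeta/W_t^*}\bigr\},
\]
where $\beta_t=1$ if $W_t^*$ does not exist. These bounds are deterministic.

For $z\in(0,1)$, let $W\le72\zeta/z^2$ be the smallest power of two that is at least $36\zeta/z^2$. If $\beta_t>z$, then either $t\le W$ or $L\sum_{q=t-W+1}^t\Delta_q>z/9$. Each $\Delta_q$ lies in at most $W$ windows, so
\[
|\{t:\beta_t>z\}|\le\frac{72\zeta}{z^2}+\frac{648\,\zeta LV_T}{z^3}.
\]
Consequently,
\[
\sum_t\beta_t^{1+\alpha}=O\!\left(\int_0^1z^\alpha\min\Bigl\{T,\frac\zeta{z^2}\Bigr\}dz+\int_0^1z^\alpha\min\Bigl\{T,\frac{\zeta LV_T}{z^3}\Bigr\}dz\right).
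\]
Split the first integral at $(\zeta/T)^{1/2}$ and the second at $(\zeta LV_T/T)^{1/3}$. This gives the first two terms of the corollary, with at most one factor of $\log T$. Corollary~\ref{cor:fast} completes the proof. \qed

\paragraph{The window assumption in a sparse linear model.}
The following argument is standard. Suppose each mean equals $\phi(x,a)^\top\vartheta_t$, with $\phi\in\mathbb R^p$, $\|\phi\|_2\le1$, and $\vartheta_t$ $s$-sparse. Condition on the contexts and on exogenous audit times. Suppose each window of length $W\ge\zeta$ has $n\ge\rho W/2$ audits, with a design matrix $F$ such that $\|Fv\|_2^2\ge\kappa n\|v\|_2^2$ for all $2s$-sparse $v$. The basic inequality for least squares over $s$-sparse vectors gives
\[
\|F(\wh\vartheta-\vartheta_t)\|_2\le2\max_{|S|\le2s}\|P_S\chi\|_2+2\sqrt n\sum_{q=t-W+1}^t\Delta_q.
\]
Here $\chi$ is the bounded audit noise, and $P_S$ projects onto the span of the columns in $S$. A $1/2$-net and Azuma's inequality bound the maximum by $O(\sqrt{s\log(2pKmT)})$, for all regressions at once, with probability $1-1/T$. Dividing by $\sqrt{\kappa n}$ and clipping the predictions gives Assumption~\ref{ass:window}, with $\zeta=O(s\log(2pKmT)/(\kappa\rho))$ and $L=2/\sqrt\kappa$. For $W<\zeta$ the required bound is trivial.

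\subsection{Proof of the reactive-workload proposition}

The proof of Theorem~\ref{thm:main} uses exogeneity only to make the sequences $\nu_t$ and the block partition deterministic. With the proxy $r\equiv0$, we have $\nu_t\equiv0$ and a single block. The proof then applies whenever $\theta_t$ is $\cF_t$-measurable, and it yields \eqref{eq:worst}.

For the lower bound, let $b=1/4$ and let the $Z_t$ be independent Bernoulli$(b)$ variables. Set
\[
C_t(\pm)=\frac{Z_t+b}2\pm\frac18,\qquad\mu_{t,\pm}=\frac14+\lambda_t\Bigl(b\pm\frac18\Bigr).
\]
The price starts at $\lambda_1=1$ and evolves by
\[
\lambda_{t+1}=\lambda_t+\delta_t(Z_t-b),\qquad\delta_t=\frac{\one\{|\lambda_t-1|\le1/4\}}{4\sqrt T}.
\]
Then $\lambda_t\in[1/2,3/2]$. The optimal weights are $(1/2,1/2)$ and the dual solution is $(1/4,\lambda_t)$. All are strictly positive, so compactness bounds the margins below. By Chebyshev's inequality for $\lambda_{T+1}$, the price freezes with probability at most $3/16$.

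With $S_t$ and $N_I$ defined as before, summation by parts gives
\[
\Reg=\frac14\E N_{[1,T]}+\E[\lambda_{T+1}S_T]-\sum_t\E[(\lambda_{t+1}-\lambda_t)S_t].
\]
The middle term is nonnegative by hard feasibility. Moreover,
\[
-\E[(\lambda_{t+1}-\lambda_t)S_t]=\frac3{32}\E[\delta_t\one\{A_t\ne0\}].
\]
Since $3\delta_t/32\le1/4$, we conclude that
\[
\Reg\ge\frac3{32}\sum_t\E\delta_t\ge\frac3{32}\cdot\frac{13}{16}\cdot\frac{\sqrt T}4\ge\frac{\sqrt T}{60}.
\]
\qed

\end{document}
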